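# Cost-Optimal Protection of Adaptive Networks Beyond the Adjacency Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive susceptible-infected-susceptible model, in which infected nodes cut their edges and cut edges are later restored. For every connected undirected graph and heterogeneous rates, we give an explicit condition that guarantees a prescribed decay rate. It strictly improves the condition of Ogura and Preciado on every instance, and it can lower the certified cost of protection by an unbounded factor. We also prove a necessary condition of the same form for networks of large girth with a given universal cover. For such networks with homogeneous rates and sufficiently slow rewiring, the critical cutting rate lies between $\beta(\rho_0-1)-\delta$ and $\beta(\rho_0-1)$. Here $\beta$ and $\delta$ are the infection and recovery rates, and $\rho_0>1$ is the non-backtracking spectral radius. Finally, the cheapest policy meeting the new condition is found by convex programming. This holds for every convex cutting cost when the rewiring rates are given, and for the joint design of cutting and rewiring rates under a curvature condition on the costs.

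## I. Introduction

Suspending contacts is a basic defense against an epidemic, and it is expensive. To decide how much of it to buy, one needs a guarantee that the infection dies out at a desired rate. Any slack in that guarantee is paid for in contacts that were suspended needlessly.

Ogura and Preciado [1] gave such a guarantee on arbitrary graphs for a variant of the adaptive susceptible-infected-susceptible (ASIS) model of Guo et al. [2]. They bounded the infection probabilities by a linear system with a Metzler matrix $M$, and they optimized the cutting rates by geometric programming. The same bound underlies [3], which allows edge-dependent cutting rates, and the survey [4]. These works give no converse for the stochastic process. In heterogeneous networks they also keep the rewiring rates fixed, because their formulation otherwise ceases to be a geometric program [1, Remark 5.4], [3, Section IV].

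Sharper bounds are known for static networks [5], [6]. The closest to this paper is the bound of Masuda, Preciado, and Ogura [6], who retain the states of both endpoints of an edge and arrive at the non-backtracking matrix. We borrow that idea. Phase transitions under other adaptation rules are studied in [7]–[9]. Edge dropping without reinfection is treated in [10], and the connection between non-backtracking walks and percolation is described in [11].

This paper improves the stability and design theorems of [1] in three ways.

1. We show that a transmission back to the source of an infection can be discounted by an explicit factor $\theta<1$. The condition of [1], [3] is exactly the case $\theta=1$. Fast cutting and slow rewiring make $\theta$ arbitrarily small.
2. We show that the same condition with $\theta=0$ is necessary on networks of large girth with a fixed universal cover. For homogeneous rates, slow rewiring, and $\rho_0>1$, we locate the critical cutting rate of these networks within an additive error $\delta$.
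3. We show that the new condition leads to a convex program. Under Assumption 5.1, the rewiring rates can be design variables as well.

Section II defines the model and the design problem. Section III proves the sufficient and the necessary conditions. Sections IV and V treat homogeneous and heterogeneous networks, and Section VI evaluates the bounds on examples.

### A. Mathematical Preliminaries

Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for the all-ones vector, $\rho(B)$ for the spectral radius of $B$, and $\eta(B)$ for the largest real part of its eigenvalues. We use the following parts of Perron–Frobenius theory. A nonnegative matrix $B$ has a nonnegative eigenvector for $\rho(B)$. If $B$ is irreducible, this vector is positive, $\rho(B)$ is strictly increasing in the entries, and $\rho(B)\le1$ holds if and only if $Bh\le h$ for some $h>0$. An irreducible Metzler matrix has a positive eigenvector for $\eta(B)$.

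Let $\mathcal G_0=(\mathcal V,\mathcal E_0)$ be a connected simple undirected graph with $n\ge2$ nodes, $m$ edges, neighborhoods $\mathcal N_i$, maximum degree $\Delta$, and adjacency matrix $A_0$. Each edge gives two *arcs* $(i,j)$ and $(j,i)$. The non-backtracking matrix $H$ and the reversal matrix $J$ are indexed by arcs. Their nonzero entries are $H_{(k,i),(i,j)}=1$ for $j\ne k$ and $J_{(k,i),(i,k)}=1$. Put
$$\rho_\theta=\rho(H+\theta J),\qquad 0\le\theta\le1 .$$
This weighting of reversals goes back at least to Bartholdi [12]. The matrix $H+J$ is irreducible. If $v$ is the Perron vector of $A_0$, then $h_{ki}=v_i$ is a positive eigenvector of $H+J$, and so $\rho_1=\rho(A_0)$.

A *network* is a finite connected graph together with rates on its nodes and edges. Its *universal cover* is the tree of non-backtracking walks from a fixed node, with the inherited rates. Two networks are *locally equivalent* if their universal covers are isomorphic, rates included. For example, all connected $d$-regular graphs with the same homogeneous rates are locally equivalent. Since free groups are residually finite, every network with a cycle has finite connected covers of arbitrarily large girth, and these are locally equivalent to it.

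## II. Susceptible-Infected-Susceptible Model over Adaptive Networks

Let $x_i=1$ if node $i$ is infected and $x_i=0$ otherwise. For $\{i,j\}\in\mathcal E_0$, let $a_{ij}=a_{ji}=1$ if the edge is open and $a_{ij}=a_{ji}=0$ if it is cut. Write $|x|=\sum_ix_i$.

**Definition 2.1.** The *ASIS model* over $\mathcal G_0$ is the Markov chain $(x,a)$ with transitions
$$
\begin{aligned}
x_i&:0\to1 &&\text{at rate }\textstyle\sum_{k\in\mathcal N_i}\beta_{ki}a_{ki}x_k, &
x_i&:1\to0 &&\text{at rate }\delta_i,\\
a_{ij}&:1\to0 &&\text{at rate }\phi_{ij}x_i+\phi_{ji}x_j, &
a_{ij}&:0\to1 &&\text{at rate }\psi_{ij}.
\end{aligned}
$$
We assume $\beta_{ij}>0$, $\delta_i>0$, $\phi_{ij}\ge0$, and $\psi_{ij}=\psi_{ji}>0$.

The model of [1] is the case $\beta_{ki}=\beta_i$ and $\phi_{ij}=\phi_i$. Let $\underline\delta$ and $\bar\delta$ be the smallest and largest recovery rates, and let $p_i(t)=P(x_i(t)=1)$.

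**Definition 2.2.** The *decay rate* $\gamma$ is the supremum of the numbers $\alpha$ for which there is a constant $K$ with $p_i(t)\le Ke^{-\alpha t}$ for all $i$, $t$, and $x(0)$, when all edges are initially open.

Every finite network has $\gamma>0$, so the issue is the size of $\gamma$.

**Problem 2.3.** Given $0<\alpha<\underline\delta$, choose $\phi_{ij}=\phi_i\in[\underline\phi,\bar\phi]$ and $\psi_{ij}\in[\underline\psi,\bar\psi]$, where $\underline\phi\ge0$ and $\underline\psi>0$, so that $\gamma\ge\alpha$ and the cost
$$C=\sum_i f(\phi_i)+\sum_{\{i,j\}\in\mathcal E_0}g(\psi_{ij})$$
is as small as possible.

The approach of [1], [3] replaces $\gamma\ge\alpha$ by the sufficient condition $\eta(M)\le-\alpha$. The matrix $M$ acts on vectors $w=((w_i),(w_{ij}))$, indexed by nodes and arcs, by
$$
\begin{aligned}
(Mw)_i&=-\delta_iw_i+\textstyle\sum_{k\in\mathcal N_i}\beta_{ki}w_{ki},\\
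(Mw)_{ij}&=\psi_{ij}w_i-(\delta_i+\phi_{ij}+\psi_{ij})w_{ij}+\textstyle\sum_{k\in\mathcal N_i}\beta_{ki}w_{ki}.
\end{aligned}\tag{1}
$$
It is Metzler and irreducible [1, Proposition 3.3].

## III. Stability Analysis

Fix $\alpha<\underline\delta$. For each arc $(i,j)$, put $s_i=\delta_i-\alpha$, $c_{ij}=s_i+\delta_j$, and $\chi_{ij}=\phi_{ij}+\phi_{ji}$. Define
$$
\Lambda_{ij}=s_i\Big(1+\frac{\phi_{ij}}{s_i+\psi_{ij}}\Big),\qquad
\theta_{ij}=\frac{\delta_j}{c_{ij}}\Big(1-\frac{s_i\chi_{ij}}{(s_i+\psi_{ij})(c_{ij}+\psi_{ij}+\chi_{ij})}\Big),\tag{2}
$$
$$
u_{ij}=\frac{\beta_{ij}}{\Lambda_{ij}+\beta_{ij}(1-\theta_{ij})}.\tag{3}
$$
Clearly $0<\theta_{ij}<1$. Dropping subscripts and using $s(c+\psi)\le c(s+\psi)$, we also have, for $\chi>0$,
$$
\theta=\frac{\delta_j}{c}\Big(\frac{\psi}{s+\psi}+\frac{s(c+\psi)}{(s+\psi)(c+\psi+\chi)}\Big)\le\frac\psi s+\frac{\delta_j}{\chi}.\tag{4}
$$

Let $R(\alpha)$ be the irreducible $2m\times2m$ matrix whose nonzero entries are
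$$
R_{(k,i),(i,j)}=\begin{cases}u_{ij},&j\ne k,\\ \theta_{ij}u_{ij},&j=k.\end{cases}\tag{5}
$$
Let $R_0(\alpha)$ and $R_1(\alpha)$ be the matrices obtained by replacing every $\theta_{ij}$ in (3) and (5) by $0$ and by $1$, respectively. The entries of $R^\ell\mathbf 1$ are sums over walks, and walks lift to the universal cover. Hence $\rho(R)=\lim_\ell\|R^\ell\mathbf 1\|_\infty^{1/\ell}$ is the same for locally equivalent networks.

These weights come from a problem on a single edge. Hold $i$ infected, ignore the other neighbors of $j$, and let $Q_{ij}$ be the generator of the resulting four-state chain $(x_j,a_{ij})$.

**Proposition 3.1.** There is a positive function $F_{ij}$ on $\{0,1\}^2$ such that
$$(s_iF_{ij}-Q_{ij}F_{ij})(x_j,a_{ij})=\beta_{ij}(1-x_j)a_{ij}.\tag{6}$$
It satisfies $F_{ij}(0,1)=u_{ij}$, $F_{ij}(1,1)=\theta_{ij}u_{ij}$, and $F_{ij}(1,a)\le F_{ij}(0,a)\le u_{ij}$ for $a=0,1$.

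*Proof.* Drop the arc subscripts and write $F_{xa}=F(x,a)$. Then (6) reads
$$
\begin{aligned}
sF_{01}&=\beta(1+F_{11}-F_{01})+\phi(F_{00}-F_{01}), & sF_{00}&=\psi(F_{01}-F_{00}),\\
cF_{11}&=\delta_jF_{01}-\chi(F_{11}-F_{10}), & cF_{10}&=\delta_jF_{00}+\psi(F_{11}-F_{10}).
\end{aligned}
$$
The second equation gives $F_{00}=\psi F_{01}/(s+\psi)$. The difference of the last two gives $F_{11}-F_{10}=\delta_j(F_{01}-F_{00})/(c+\psi+\chi)$. Substituting back, we find
$$F_{11}=\theta F_{01},\qquad F_{10}=\frac{\delta_j}{c}\Big(1+\frac{s}{c+\psi+\chi}\Big)F_{00}.$$
The first equation now yields $F_{01}=u$, so all four values are positive. Finally, $\delta_j=c-s$ implies $F_{10}\le(1-s^2/c^2)F_{00}$. ∎

We can now state the main stability theorem.

**Theorem 3.2.** Let $0<\alpha<\underline\delta$. If $\rho(R(\alpha))\le1$, then there is a constant $K$ such that
$$\sum_ip_i(t)\le Ke^{-\alpha t}|x(0)|$$
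for every initial state $(x(0),a(0))$ and all $t\ge0$. In particular, $\gamma\ge\alpha$.

*Proof.* Take $h>0$ with $Rh\le h$, and set
$$V(x,a)=\sum_{(i,j)}h_{ij}\,x_i\,F_{ij}(x_j,a_{ij}).$$
Let $\mathcal L$ be the generator of the ASIS model, and let $r_{ki}=\beta_{ki}a_{ki}x_k(1-x_i)$ be the current rate of infection along $(k,i)$. We claim that
$$
\mathcal L(x_iF_{ij})\le-\alpha x_iF_{ij}-r_{ij}+\sum_{k\in\mathcal N_i}r_{ki}R_{(k,i),(i,j)}.\tag{7}
$$

Suppose first that $x_i=1$. Then
$$
\mathcal L(x_iF_{ij})=-\delta_iF_{ij}+Q_{ij}F_{ij}+\sum_{k\in\mathcal N_j\setminus\{i\}}r_{kj}\big(F_{ij}(1,a_{ij})-F_{ij}(0,a_{ij})\big).
$$
By Proposition 3.1, the sum is nonpositive and the first two terms add up to $-\alpha F_{ij}-r_{ij}$.

Suppose next that $x_i=0$. Then $r_{ij}=0$ and $\mathcal L(x_iF_{ij})=\sum_kr_{ki}F_{ij}(x_j,a_{ij})$. For $k\ne j$ we use $F_{ij}\le u_{ij}$. The term $k=j$ vanishes unless $x_j=a_{ij}=1$, and in that case $F_{ij}=\theta_{ij}u_{ij}$. This proves (7).

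Multiplying (7) by $h_{ij}$ and summing gives
$$\mathcal LV\le-\alpha V+r^\top(Rh-h)\le-\alpha V.$$
Hence $E[V(t)]\le e^{-\alpha t}V(0)$. Since $h$ and the $F_{ij}$ are positive, $V$ lies between two positive multiples of $|x|$. ∎

The next proposition compares this result with [1, Theorem 3.2] and [3].

**Proposition 3.3.** For $\alpha<\underline\delta$, we have $\eta(M)\le-\alpha$ if and only if $\rho(R_1(\alpha))\le1$. Moreover, $\rho(R(\alpha))<\rho(R_1(\alpha))$. Consequently, whenever $\eta(M)<0$, Theorem 3.2 certifies a decay rate strictly larger than $-\eta(M)$.

*Proof.* Let $\alpha_M=-\eta(M)$, take $w>0$ with $Mw=-\alpha_Mw$, and put $b_i=\sum_k\beta_{ki}w_{ki}>0$. The first line of (1) gives $(\delta_i-\alpha_M)w_i=b_i$, so $\alpha_M<\underline\delta$. The second line then gives $w_{ij}=b_i/\Lambda_{ij}$, with $\Lambda_{ij}$ evaluated at $\alpha_M$. Thus $(\beta_{ij}w_{ij})$ is a positive left eigenvector of $R_1(\alpha_M)$ with eigenvalue one.

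Each $\Lambda_{ij}$ is strictly decreasing in $\alpha$, so $\rho(R_1(\alpha))$ is strictly increasing. This proves the equivalence. Since $\theta_{ij}<1$, every nonzero entry of $R$ is smaller than the corresponding entry of $R_1$, which proves the strict inequality. The last assertion follows by continuity at $\alpha_M$. ∎

We close this section with a converse for the exact decay rate. Its proof uses no monotonicity of the process, which matters because additional infections cut additional edges.

**Theorem 3.4.** Let $0<\alpha<\underline\delta$ and suppose that $\rho(R_0(\alpha))>1$. Then every locally equivalent network of sufficiently large girth has $\gamma<\alpha$.

*Proof.* Let $\mathcal T$ be the universal cover. We build all processes from independent Poisson counters: a recovery counter for each node, a transmission counter and a cutting counter for each arc, and a rewiring counter for each edge. For $\mathcal G$ a finite network or $\mathcal T$, let $\sigma_{\mathcal G}(t)$ be the infimum of $P(x(t)\ne0)$ over initial states with exactly one infected node and arbitrary edge states.

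*Step 1: reduction to one infected node.* On a finite network $\mathcal G$, consider the states with $x\ne0$ that are reachable from a state with all edges open. They form one communicating class. Indeed, each of them leads to a state with one infected node and all edges open, and that state leads to every state with $x\ne0$ and all edges open.

By Perron–Frobenius theory, this class carries a probability vector $\pi$, the quasi-stationary distribution [13], with $P_\pi(x(t)\ne0)=e^{-\gamma t}$. Extinction can occur only from a state with $|x|=1$. Differentiating at $t=0$ therefore gives $\gamma\le\bar\delta\,\pi(|x|=1)$. It follows that
$$e^{-\gamma t}\ge(\gamma/\bar\delta)\,\sigma_{\mathcal G}(t)\qquad\text{for all }t\ge0.\tag{8}$$

*Step 2: a branching process.* Choose $\alpha'\in(0,\alpha)$ with $\rho(R_0(\alpha'))>1$, and put $\lambda=1/\rho(R_0(\alpha'))<1$. Let $\xi_{ij}$ be the time at which $j$ is first infected in the chain $Q_{ij}$ started from $(0,1)$. A first-step calculation with $s_i=\delta_i-\alpha'$ gives
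$$E[e^{-s_i\xi_{ij}}]=\frac{\beta_{ij}}{\beta_{ij}+\Lambda_{ij}}.$$

Define a branching process whose types are the arcs of $\mathcal G_0$. An individual of type $(k,i)$ has an exponential lifetime $D$ of rate $\delta_i$. For each $j\in\mathcal N_i\setminus\{k\}$, it draws an independent copy of $\xi_{ij}$ and an independent coin with success probability $\lambda$. If the coin succeeds and $\xi_{ij}<D$, it has a child of type $(i,j)$ at age $\xi_{ij}$.

Since $E[e^{\alpha'\xi_{ij}};\xi_{ij}<D]=E[e^{-s_i\xi_{ij}}]$, the offspring matrix weighted by $e^{\alpha'\cdot\text{age}}$ is $\lambda R_0(\alpha')$, which has spectral radius one. The unweighted mean matrix $B=\lambda R_0(0)$ has $\rho(B)<1$, because each nonzero entry of $R_0$ is strictly increasing in its argument.

Start from a type $e$ at which a nonnegative eigenvector of $\lambda R_0(\alpha')$ for the eigenvalue one is largest. Let $Z$ be the total number of individuals and $\zeta$ the last birth time. The expected sum of $e^{\alpha'\cdot\text{birth time}}$ over generation $\ell$ is $[(\lambda R_0(\alpha'))^\ell\mathbf 1]_e\ge1$. Summing over $\ell$ gives
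$$E[Ze^{\alpha'\zeta}]=\infty.$$

On the other hand, $Z$ has moments of all orders. To see this, let $v=(I-B)^{-1}\mathbf 1$. The offspring generating function $\Phi$ is a polynomial map with $\Phi(\mathbf 1+\epsilon v)=\mathbf 1+\epsilon(v-\mathbf 1)+O(\epsilon^2)$. Thus $(1+\epsilon/2)\Phi(\mathbf 1+\epsilon v)\le\mathbf 1+\epsilon v$ for small $\epsilon>0$, and induction on the generations gives $E[(1+\epsilon/2)^Z]<\infty$.

By Hölder's inequality, $E[e^{\alpha''\zeta}]=\infty$ for every $\alpha''>\alpha'$. Taking $\alpha''<\alpha$, we conclude that
$$\sup_t e^{\alpha t}P(\zeta>t)=\infty.\tag{9}$$

*Step 3: embedding in $\mathcal T$.* Choose $t_0$ with $1-e^{-\psi_{ij}t_0}\ge\lambda$ for all edges. Start on $\mathcal T$ from one infected node and arbitrary edge states. There is a lift $(k,o)$ of $e$ with $k$ within distance $n$ of that node. The following three events occur in succession with probability at least some $c_0>0$, which does not depend on the initial state:

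- At time $1$, node $k$ is the only infected node.
- During $[1,1+t_0]$, the recovery and transmission counters of $k$ do not ring.
- During the next unit of time, $k$ infects $o$ before any other node changes state.

Let $\mathcal T_o$ be the component of $o$ after deleting $\{k,o\}$, rooted at $o$. The three events are independent of the rewiring counters of $\mathcal T_o$ on $[1,1+t_0]$. Among the edges of $\mathcal T_o$ whose rewiring counter rings in this interval, we may therefore *select* some, so that each edge of $\mathcal T_o$ is selected independently with probability $\lambda$. A selected edge is open from time $1+t_0$ at least until one of its endpoints is infected.

Count time from the infection of $o$. A node of $\mathcal T_o$ can first be infected only by its parent. At that moment its descendants are all susceptible, and its selected edges to its children are open. The time of this first infection is determined by counters other than those of the node and of its edges to its children. Hence the first infections made along selected edges during first infectious periods, starting from $o$, form the branching process of Step 2. We obtain
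$$\sigma_{\mathcal T}(t)\ge c_0P(\zeta>t).$$

*Step 4: conclusion.* By (9), we can fix $t$ with $e^{\alpha t}\sigma_{\mathcal T}(t)>2\bar\delta/\alpha$. Let $\mathcal G$ be a locally equivalent network of girth larger than $2r+1$. Its balls of radius $r$ are isomorphic to balls of $\mathcal T$. The two processes can thus be coupled until a node at distance $r$ from the initially infected node is infected.

Counting chains of transmission rings, this happens by time $t$ with probability at most $(\Delta\bar\beta t)^r/r!$, where $\bar\beta=\max\beta_{ij}$. For large $r$ we therefore have $\sigma_{\mathcal G}(t)\ge\sigma_{\mathcal T}(t)/2$. If $\gamma\ge\alpha$, then (8) gives
$$e^{-\alpha t}\ge(\alpha/\bar\delta)\,\sigma_{\mathcal T}(t)/2>e^{-\alpha t},$$
which is a contradiction. ∎

## IV. Homogeneous Case

Assume now that the rates are constants $\beta,\delta,\phi,\psi$. Then (2) and (3) define constants $\Lambda,\theta,u$, and the three conditions of Section III become scalar inequalities.

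**Theorem 4.1.** Let $0<\alpha<\delta$. The homogeneous ASIS model has $\gamma\ge\alpha$ if
$$\Lambda\ge\beta(\rho_\theta-1+\theta).\tag{10}$$
If $\Lambda<\beta(\rho_0-1)$, then $\gamma<\alpha$ on every locally equivalent network of sufficiently large girth. The condition $\eta(M)\le-\alpha$ is equivalent to $\Lambda\ge\beta\rho(A_0)$.

*Proof.* We have $R=u(H+\theta J)$, $R_0=\beta H/(\Lambda+\beta)$, and $R_1=\beta(H+J)/\Lambda$. Apply Theorem 3.2, Theorem 3.4, and Proposition 3.3. ∎

**Remark 4.2.** For $\phi=0$ and $\alpha\downarrow0$, we have $\theta\to1/2$, and (10) gives the threshold $\beta/\delta<2/(\rho(2H+J)-1)$ of [6, Corollary 5]. Adaptation allows $\theta$ to approach zero, as (4) shows. The reason is that an edge between two infected nodes tends to be cut before either endpoint recovers.

The following theorem determines how much cutting is needed when rewiring is slow.

**Theorem 4.3.** Assume $\rho_0>1$, and let $\phi^*=\beta(\rho_0-1)$.

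(a) If $\phi<\phi^*-\delta$, then for every $\psi>0$, the decay rate tends to zero along any sequence of locally equivalent networks whose girth tends to infinity.

(b) If $\phi>\phi^*$, there are $\psi_0,\gamma_0>0$, depending on $\mathcal G_0,\beta,\delta,\phi$, such that $\gamma\ge\gamma_0$ on every locally equivalent network whenever $\psi\le\psi_0$.

(c) For every $\epsilon>0$ there is $\theta_0\in(0,1)$, depending only on $\mathcal G_0$ and $\epsilon$, with the following property. If $0<\alpha<\delta$ and
$$\psi\le\theta_0(\delta-\alpha)/2,\qquad \phi\ge\max\{(1+\epsilon)\phi^*,\ \delta/\theta_0\},$$
then (10) holds. Hence $\gamma\ge\alpha$ on every locally equivalent network.

*Proof.* (a) For every $\alpha\in(0,\delta)$ we have $\Lambda\le\delta+\phi<\phi^*$, so Theorem 4.1 applies.

(b) We use a time-block comparison with percolation, in the spirit of the arguments used for non-adaptive dynamic edges in [14]. Let $\tau=\beta/(\beta+\phi)$. The hypothesis says that $\tau\rho_0<1$. Fix $\tau'\in(\tau,1/\rho_0)$.

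Construct the process as follows. Keep the recovery and rewiring counters. Give each arc a counter of rate $\beta+\phi$, and give each edge a sequence of independent coins with success probability $\tau$. When the counter of $(i,j)$ rings while $x_i=a_{ij}=1$, use the next coin of $\{i,j\}$. On success $j$ becomes infected if it is susceptible, and on failure the edge is cut. This produces the rates of Definition 2.1.

Let $L$ be an integer, to be chosen below, and let $\psi\le\psi_0=(\tau'-\tau)/L$. *Mark* an edge if its first coin succeeds or its rewiring counter rings in $[0,L]$. Edges are marked independently, each with probability at most $\tau'$. Whatever the initial state, an unmarked edge transmits no infection during $[0,L]$. So every node infected at time $L$ lies in the marked cluster $C_i$ of an initially infected node $i$.

Let $N_\ell$ be the largest number of non-backtracking walks of length $\ell$ from a node. It is the same for all locally equivalent networks, and $\limsup N_\ell^{1/\ell}=\rho_0$. Put
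$$\epsilon_r=\sum_{\ell>r}N_\ell(\tau')^\ell,\qquad b_r=\sum_{\ell=0}^rN_\ell .$$
Then $\epsilon_r\to0$. A ball of radius $r$ has at most $b_r$ nodes, and the expected number of nodes of $C_i$ at distance more than $r$ from $i$ is at most $\epsilon_r$.

Consider the ball of radius $r'$ about $i$. In a given unit interval, with probability at least
$$c_1=\big[(1-e^{-\delta})e^{-\Delta(\beta+\phi)}\big]^{b_{r'}},$$
all its recovery counters ring and no counter of an arc ending in it rings. These events are independent of the marks and of each other. If one of them occurs and $C_i$ lies in the ball, then $C_i$ is free of infection at time $L$. Therefore
$$E|x(L)|\le|x(0)|\,\big[\epsilon_r+b_r\epsilon_{r'}+b_r(1-c_1)^L\big].$$
Choose $r$, then $r'$, then $L$, so that each of the three terms is at most $1/6$. The bound holds for all initial states, so the Markov property gives $E|x(kL)|\le2^{-k}|x(0)|$. Thus $\gamma\ge(\log2)/L$.

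(c) By continuity of the spectral radius, we can choose $\theta_0$ with
$$(1+\theta_0)(\rho_{\theta_0}-1+\theta_0)\le(1+\epsilon)(\rho_0-1).$$
By (4), $\theta\le\psi/(\delta-\alpha)+\delta/(2\phi)\le\theta_0$. Hence
$$\Lambda\ge\frac{\phi}{1+\theta_0}\ge\beta(\rho_{\theta_0}-1+\theta_0)\ge\beta(\rho_\theta-1+\theta).\qquad∎$$

**Remark 4.4.** By (a) and (c), condition (10) identifies the required cutting rate on networks of large girth up to a factor $1+o(1)$, as $\beta/\delta\to\infty$ and $\psi/(\delta-\alpha)\to0$ with the universal cover fixed. In contrast, the condition of [1] always requires $\phi\ge\beta\rho(A_0)-\delta$. The ratio $\rho(A_0)/(\rho_0-1)$ is unbounded. If $k$ leaves are attached to each node of a connected cubic graph, then $\rho_0=2$, whereas $\rho(A_0)=(3+\sqrt{9+4k})/2$.

## V. Heterogeneous Case

We return to Problem 2.3 with heterogeneous rates. The passage from a Perron vector to a convex program follows [15], [16]. What has to be proved is that the weights (2) and (3) are log-convex in suitable design variables. Let
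$$\kappa=\frac{\bar\psi}{\underline\delta-\alpha+\bar\psi}<1 .$$

**Assumption 5.1.** One of the following holds.

(A) The $\psi_{ij}$ are given. There is a concave function $\varphi$ from a compact interval onto $[\underline\phi,\bar\phi]$ such that $f\circ\varphi$ is convex. We set $\phi_i=\varphi(y_i)$.

(B) There are $\mu>1$ and $\nu\ge1$ such that $f(y^{1/\mu})$ is convex in $y$, $g(z^{-1/\nu})$ is convex in $z$, and
$$\nu+1\ge(2\mu'+1)\kappa,\qquad\text{where }\mu'=\mu/(\mu-1).\tag{11}$$
We set $\phi_i=y_i^{1/\mu}$ and $\psi_{ij}=z_{ij}^{-1/\nu}$, with one variable $z_{ij}$ per edge.

Case (A) contains every convex $f$, by taking $\varphi(y)=y$. It also contains the costs of [1, Assumption 5.1], for which $f(r-x)$ is a posynomial up to an additive constant, by taking $\varphi(y)=r-e^y$. Case (B) contains $f(\phi)=\phi^3$ and $g(\psi)=\psi^{-3}$ for all bounds on the rates. If $\bar\psi\le\frac23(\underline\delta-\alpha)$, it contains $f(\phi)=\phi^2$ and $g(\psi)=1/\psi$, which charges for the mean time an edge stays cut.

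**Proposition 5.2.** Under Assumption 5.1, $\log u_{ij}$ and $\log\theta_{ij}$ are convex functions of the design variables.

*Proof.* Drop the arc subscripts and set
$$X=\frac{\phi_i}{s+\psi},\qquad Y=\frac{s(\phi_i+\phi_j)}{(s+\psi)(c+\psi)},\qquad W=\frac s\psi .$$
Equations (2) and (3) can be rewritten as
$$\frac1\theta=\frac c{\delta_j}\Big(1+\frac{YW}{Y+W}\Big),\qquad \frac1u=\frac s\beta(1+X)+1-\theta .$$

Suppose that $X$, $Y$, and $W$ are concave. The function $YW/(Y+W)$ is concave and nondecreasing in $(Y,W)$, so $1/\theta$ is positive and concave. Hence $\theta$ is log-convex, and in particular convex. Then $1/u$ is positive and concave, and so $u$ is log-convex.

It remains to prove the concavity of $X$, $Y$, and $W$. In case (A) this is immediate. In case (B), $W=sz^{1/\nu}$ is concave because $\nu\ge1$. The functions $X$ and $Y$ are sums of positive multiples of terms $y^{1/\mu}G(z)^{1/\mu'}$, where $G$ is one of
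$$G_1=(s+\psi)^{-\mu'},\qquad G_2=[(s+\psi)(c+\psi)]^{-\mu'}.$$
A weighted geometric mean is concave and nondecreasing, so it suffices to show that $G_1$ and $G_2$ are concave in $z$.

Since $d\psi/dz=-\psi^{\nu+1}/\nu$, their derivatives in $z$ are positive multiples of
$$\frac{\psi^{\nu+1}}{(s+\psi)^{\mu'+1}}\qquad\text{and}\qquad\frac{\psi^{\nu+1}(s+c+2\psi)}{[(s+\psi)(c+\psi)]^{\mu'+1}} .$$
As $\psi$ decreases with $z$, we need both expressions to be nondecreasing in $\psi$. Differentiating their logarithms with respect to $\log\psi$ gives
$$\nu+1-\frac{(\mu'+1)\psi}{s+\psi}\qquad\text{and}\qquad \nu+1+\frac{2\psi}{s+c+2\psi}-\frac{(\mu'+1)\psi}{s+\psi}-\frac{(\mu'+1)\psi}{c+\psi}.$$
We have $\frac{2\psi}{s+c+2\psi}\ge\frac\psi{c+\psi}$ and $\frac\psi{c+\psi}\le\frac\psi{s+\psi}\le\kappa$. So both derivatives are at least $\nu+1-(2\mu'+1)\kappa$, which is nonnegative by (11). ∎

**Theorem 5.3.** Under Assumption 5.1, the following is a convex program in the design variables and $v\in\mathbb R^{2m}$:
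$$
\begin{aligned}
\text{minimize}\quad& C\\
\text{subject to}\quad&\theta_{ik}u_{ik}e^{v_{ik}-v_{ki}}+\sum_{j\in\mathcal N_i\setminus\{k\}}u_{ij}e^{v_{ij}-v_{ki}}\le1\quad\text{for every arc }(k,i),\\
&\underline\phi\le\phi_i\le\bar\phi,\qquad\underline\psi\le\psi_{ij}\le\bar\psi .
\end{aligned}\tag{12}
$$
A solution of (12) is a cheapest policy among those that respect the bounds and satisfy $\rho(R(\alpha))\le1$. It achieves $\gamma\ge\alpha$. Its cost is at most that of any policy that respects the bounds and satisfies $\eta(M)\le-\alpha$, where the $\psi_{ij}$ are the given ones in case (A).

*Proof.* The cost is convex by assumption, and the bounds define a box in the design variables. By Proposition 5.2, each summand in the arc constraints is log-convex, hence convex. These constraints state that $Rh\le h$ for $h_{ij}=e^{v_{ij}}$. They can therefore be met if and only if $\rho(R(\alpha))\le1$. The last two assertions follow from Theorem 3.2 and Proposition 3.3. ∎

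**Remark 5.4.** The same proof covers the edge-dependent cutting rates of [3], with one variable $y_{ij}$ per arc. Like the programs of [1], [3], program (12) optimizes over a sufficient condition. We do not claim that it finds the exact optimum of Problem 2.3 on a given finite graph.

## VI. Numerical Results

The examples below evaluate the formulas above and involve no simulation.

First, take any connected cubic graph with $\delta=1$, $\alpha=1/2$, and $\psi=0.01$. Here $\rho_\theta=2+\theta$. The three conditions of Theorem 4.1 are $\Lambda\ge3\beta$ for [1], $\Lambda\ge\beta(1+2\theta)$ for (10), and $\Lambda\ge\beta$ for necessity. The table shows the smallest homogeneous cutting rate allowed by each, rounded up to two decimals.

| $\beta$ | Sufficient by [1] | Sufficient by (10) | Necessary at large girth |
|---|---|---|---|
| 1 | 2.55 | 1.09 | 0.51 |
| 5 | 14.79 | 5.53 | 4.59 |
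| 20 | 60.69 | 21.34 | 19.89 |

In the last row, the new rate is within 8% of the necessary one, while the earlier rate exceeds it by a factor of three.

Second, take a star with center $0$ and $k\ge100$ leaves. Let $\beta=\delta=1$, $\alpha=1/2$, $\psi=k^{-1/2}$, $f(\phi)=\phi$, $g=0$, $\underline\phi=0$, and $\bar\phi\ge4\sqrt k$. Then $\rho(R_1)^2=\sum_j(\Lambda_{0j}\Lambda_{j0})^{-1}$ and $\Lambda_{ij}\le1/2+\phi_i$. If $C\le k/2$, Jensen's inequality gives $\rho(R_1)^2\ge2k/(k+1)>1$. So every policy certified by [1] costs more than $k/2$.

Now let $\phi_0=4\sqrt k$ and let the leaves have cutting rate zero. From (2)–(4) we get $u_{0j}\le0.3/\sqrt k$, $u_{j0}\le1.2$, and $\theta_{j0}\le2.25/\sqrt k$. Hence
$$\rho(R)^2=(k-1+\theta_{0j})\,u_{0j}\,\theta_{j0}\,u_{j0}\le0.81 .$$
Program (12) therefore achieves the same decay rate at a cost of at most $4\sqrt k$.

## VII. Conclusion

The stability condition of [1], the new sufficient condition, and a necessary condition for networks of large girth are three instances of one spectral inequality. They differ only in the weight given to a transmission back to its source. Computing this weight improves the guaranteed decay rate on every network where [1] gives one, and it preserves convexity of the design problem. For homogeneous networks of large girth with slow rewiring and $\rho_0>1$, the required cutting rate is governed by the non-backtracking spectral radius. Our results do not give a converse for graphs with short cycles, nor a convex joint design for linear cutting costs. Both are natural next questions.
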